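# Momentum Accelerates Cubic Regularization at Degenerate Minimizers of Nonconvex Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a local minimizer with Kurdyka–Łojasiewicz (KŁ) exponent $\theta<1/4$, cubic regularization approaches its limit at the rate $T^{-2\theta/(1-3\theta)}$. The published momentum variants have the same worst-case exponent. We show that a single momentum vector, corrected by regularized Newton steps, gives the rate $T^{-4\theta/(1-4\theta)}$ up to logarithms. The exponent is more than doubled and exceeds that of third-order regularization. The result covers every local minimizer of every analytic function, without convexity or isolation of the minimizer. The global guarantee of adaptive cubic regularization is retained. The proof rests on a new inequality: near a local minimizer $\bar x$ there is a *Lipschitz* vector field $X$ with $X(\bar x)=0$ and $\langle X,\nabla f\rangle\ge f-f(\bar x)$. The same inequality shows that a gradient-only method attains, up to logarithms, the optimal rates of smooth convex optimization at nonconvex analytic minimizers.

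## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1.1}$$
where $f$ is smooth and may be nonconvex. Cubic regularization (CR) [19] computes
$$s\in\arg\min_s\ \mathcal M(s):=\nabla f(x)^\top s+\tfrac12 s^\top\nabla^2f(x)s+\tfrac{\sigma}{6}\|s\|^3 .$$
We use the following form of its adaptive version (ARC) [4]. An iteration is *successful* if $f(x+s)-f(x)\le\eta\mathcal M(s)$. In that case $x\leftarrow x+s$ and $\sigma\leftarrow\max\{\sigma_{\min},\sigma/2\}$. Otherwise $\sigma\leftarrow2\sigma$.

A number $\theta\in(0,1)$ is a *KŁ exponent* of $f$ at $\bar x$ if
$$(f(x)-f(\bar x))^{1-\theta}\le C\|\nabla f(x)\|\tag{1.2}$$
for all $x$ near $\bar x$ with $f(x)>f(\bar x)$. Zhou, Wang and Liang [25] showed that the CR iterates converge at the rate $T^{-2\theta/(1-3\theta)}$ when $\theta<1/3$.

Wang et al. [23] added momentum to CR (CRm), and Gao and Ng [9] added it to ARC (ARCm). Both report clear savings in experiments. Their theorems show that momentum preserves the existing rates, and [9] recovers exactly the exponents of [25].

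Proofs of Nesterov-type acceleration usually rely on convexity [7, 16] or quasar-convexity [11, 13]. A KŁ inequality alone is a poor substitute: under the Polyak–Łojasiewicz inequality, gradient descent is already optimal in the dimension-free sense [24].

Additional smoothness helps in other ways. Davis, Drusvyatskiy and Jiang [5] obtain nearly linear convergence under fourth-order growth. He and Zhang [12] recently gave a second-order method that matches, up to logarithms, the $\epsilon^{-4/3}$ complexity of third-order regularization [2]. For third-order regularization, the usual KŁ argument gives the exponent $3\theta/(1-4\theta)$.

This leaves the question behind [9, 23]: *can momentum improve the convergence exponent on general nonconvex objectives?* We answer it for analytic objectives, which include both test models of those papers. Our contributions are as follows.

- We prove that every analytic function satisfies a star-convexity inequality along a Lipschitz vector field (Theorem 2.1).
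- We propose ARC with staged momentum (ARCsm). It retains the global $O(T^{-1/3})$ rate and converges to a single second-order critical point (Theorem 2.5).
- At a local minimizer, ARCsm has the exponent $4\theta/(1-4\theta)$ (Theorem 2.8).
- A gradient-only variant doubles the exponent of gradient descent (Theorem 3.1). The function-value rate can also be obtained without knowing $\theta$ (Corollary 3.2).
- A curved ravine separates the method from CR, ARC, CRm and ARCm. It also shows that the cost of our momentum phase is tight up to logarithms (Proposition 4.1).

| Method | Highest derivative | $\alpha$ in $\lVert x_T-\bar x\rVert=\tilde O(T^{-\alpha})$ |
|---|---|---|
| Gradient descent | 1 | $\theta/(1-2\theta)$ |
| **Theorem 3.1** | 1 | $2\theta/(1-2\theta)$ |
| CR, ARC, ARCm [9, 25] | 2 | $2\theta/(1-3\theta)$ |
| Third-order regularization | 3 | $3\theta/(1-4\theta)$ |
| **Theorem 2.8** | 2 | $4\theta/(1-4\theta)$ |

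As with other KŁ results, these rates are asymptotic, and their constants depend on $f$ and $d$. Regularization of order four or more has larger exponents, but needs higher derivatives and nonconvex polynomial subproblems. Each of our steps solves one linear system or one cubic subproblem.

Several ingredients are borrowed. Searching along an aggregate of past gradients goes back to Nemirovski [17] and is used for quasar-convex functions in [11]. Alternating extrapolation with a return to the valley floor is the ravine method of Gelfand and Tsetlin [10]. The staged use of proximal subproblems is in the spirit of [15, 18, 21]. Our derivative estimates for nonnegative functions are of Fefferman–Phong type [26]. The main new ingredients are Theorem 2.1 and a Lyapunov argument that needs only a Lipschitz field in place of $x-\bar x$.

## 2 The Proposed ARCsm Algorithm

The method runs in stages $m=2,3,\dots$. Stage $m$ uses the parameters
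$$\Delta=\Delta_m=\frac1{m!},\qquad r=r_m=\Delta^\theta,\qquad \mu=\frac{\Delta}{m^4r^2},\qquad \lambda=m\sqrt\Delta,\qquad \kappa=\sqrt{\mu/\lambda},$$
$$V=\sqrt{\Delta/\lambda}=m^2\kappa r,\qquad \xi=\kappa^2r,\qquad n=\lceil m^2/\kappa\rceil,\qquad N=N_m=m^3n .$$
Here $\Delta$ is a target for the objective gap and $r$ is the corresponding distance. The powers of $m$ stand in for unknown constants. Note that $\kappa=m^{-5/2}\Delta^{1/4-\theta}<1$.

**Algorithm 1 (ARCsm).** Input: $x_0$, $\theta\in(0,1/4)$, $\sigma\ge\sigma_{\min}>0$, $\eta\in(0,1)$. For $m=2,3,\dots$:

1. Perform $N$ ARC iterations, and call the resulting iterate $a$.
2. Run Algorithm 2 from $a$.
3. If it returns a point $y$ with $\|y-a\|\le mr$, *accept* the stage and move to $y$.
4. Otherwise *reject* the stage, and continue ARC from $a$ until $\|\nabla f(x)\|\le\Delta_{m+1}$.

The momentum phase works with
$$F(y)=f(y)+\tfrac\mu2\|y-a\|^2,\qquad \Phi_w(y)=F(y)+\tfrac\lambda2\|y-w\|^2 .$$
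The corrector $\operatorname{Corr}(w,z)$ sets $B=\nabla^2f(z)+(\lambda+\mu)I$ and $y=z$. It repeats
$$y\leftarrow y-B^{-1}\nabla\Phi_w(y)\tag{2.1}$$
at least once, until $\|\nabla\Phi_w(y)\|\le\lambda\xi/4$ and $\Phi_w(y)\le\Phi_w(z)$. It then returns $y$.

**Algorithm 2 (momentum phase).** Set $y=a$ and $v=0$. Repeat the following $n$ times, and then return $y$.

1. Set $w=y$, and then $y\leftarrow\operatorname{Corr}(w,y)$.
2. Set $u=v/\|v\|$ (with $u=0$ if $v=0$), $\tau=\kappa\|v\|/8+\xi$ and $h=V$. Clear a flag.
3. While $\langle y-w,u\rangle>2\tau$:
   - If the flag is set, halve $h$. Otherwise set $z=y$.
   - Compute $w'=w+hu$ and $y'=\operatorname{Corr}(w',z)$.
   - If $\Phi_{w'}(y')\le\Phi_w(y)-\lambda\tau h$, set $(w,y)=(w',y')$. Otherwise set the flag.
4. Set $s=y-w$ and $v\leftarrow(1-\kappa)v+s$.

The phase stops without returning a point in three cases: a matrix $B$ is not positive definite, more than $N$ updates (2.1) would be needed in total, or the current $y$ satisfies $\|y-a\|>2m^2r$.

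A *step* is one ARC iteration or one update (2.1). Each step needs $O(1)$ evaluations of $f$, $\nabla f$ and $\nabla^2f$, so all line-search work is counted. We write $x_T$ for the iterate of Algorithm 1 after $T$ steps. It stays equal to $a$ during a momentum phase.

As in ARCm, the vector $v$ aggregates earlier steps. There are two main differences. Its weight $1-\kappa$ tends to one, whereas the weights in [9, 23] tend to zero. Also, an extrapolation is tested after the Newton correction, which allows it to follow a curved valley.

The next theorem explains why momentum helps. It is stated for subanalytic functions, a class that contains all analytic and all semialgebraic functions.

**Theorem 2.1.** *Let $f$ be $C^1$ and subanalytic near $\bar x$. There are a ball $U$ centered at $\bar x$, a constant $L\ge1$ and an $L$-Lipschitz map $X:U\to\mathbb R^d$ with $X(\bar x)=0$ such that*
$$\langle X(x),x-\bar x\rangle\ge\|x-\bar x\|^2,\qquad \langle X(x),\nabla f(x)\rangle\ge f(x)-f(\bar x)\tag{2.2}$$
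*for all $x\in U$ with $f(x)\ge f(\bar x)$.*

We use two published results.

**(F1) Finiteness principle** (Fefferman and Shvartsman [8]). There are constants $N_d$ and $\gamma_d$ with the following property. Let $\mathcal K$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. Suppose that its restriction to every set of at most $N_d$ points has an $\ell$-Lipschitz selection. Then $\mathcal K$ has a $\gamma_d\ell$-Lipschitz selection.

**(F2) Subanalytic geometry** [6]. Globally subanalytic sets are closed under first-order definitions. A globally subanalytic family of nonempty sets has a globally subanalytic selection. A globally subanalytic function of one variable $t>0$ is given by a convergent Puiseux series near $0$.

*Proof of Theorem 2.1.* Take $\bar x=0$ and $f(0)=0$. On a small compact ball, $f$ and $\nabla f$ are globally subanalytic. Let $\mathcal K_\ell(x)$ be the compact convex set of vectors $X$ that satisfy
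$$\|X\|\le\ell\|x\|,\qquad \langle X,x\rangle\ge\|x\|^2,\qquad \langle X,\nabla f(x)\rangle\ge f(x)\ \text{ if } f(x)\ge0 .$$
Call a tuple $(x^1,\dots,x^{N_d})$ *$\ell$-good* if there are $X^i\in\mathcal K_\ell(x^i)$ with $\|X^i-X^j\|\le\ell\|x^i-x^j\|$ for all $i,j$.

We claim that for some small $t>0$, every tuple in the ball of radius $t$ is $(1/t)$-good. Suppose not. By (F2) there are subanalytic curves $x^i(t)$, with $\|x^i(t)\|\le t$, whose tuple is not $(1/t)$-good for any small $t$.

Let $g(t)$ be any of the finitely many functions
$$x^i(t),\qquad x^i(t)-x^j(t),\qquad f(x^i(t)).$$
It tends to zero with $t$. Hence it either vanishes identically near $0$, or satisfies
$$g(t)=ct^\nu+o(t^\nu),\qquad tg'(t)=\nu ct^\nu+o(t^\nu)$$
for some $c\neq0$ and $\nu>0$. Choose $A>0$ so that $A\nu\ge2$ for all these exponents, and put
$$X^i=At\,\frac{dx^i}{dt}.$$
As $t\to0$, we have $\|X^i\|=O(\|x^i\|)$ and $\|X^i-X^j\|=O(\|x^i-x^j\|)$. For small $t$ we also have $\langle X^i,x^i\rangle\ge\|x^i\|^2$. Finally, if $f(x^i)\ge0$, then
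$$\langle X^i,\nabla f(x^i)\rangle=At\,\frac{d}{dt}f(x^i(t))\ge f(x^i).$$
The tuple is therefore $\ell$-good for a fixed $\ell$ and all small $t$. This is a contradiction once $1/t\ge\ell$.

Fix $t$ as in the claim. The sets $\mathcal K_{1/t}(x)$ are nonempty on the ball of radius $t$, and (F1) gives a Lipschitz selection $X$. Since $\mathcal K_{1/t}(0)=\{0\}$, we have $X(0)=0$. ∎

**Remark.** Theorem 2.1 strengthens the Bochnak–Łojasiewicz inequality $f(x)-f(\bar x)\le C\|x-\bar x\|\|\nabla f(x)\|$, which is proved by differentiating along one curve [14, Lemma 4.3]. Differentiating along $N_d$ curves at once gives the Lipschitz property. Lipschitz fields tangent to strata appear in Mostowski's theory [22]; the field here controls the derivative of a function instead. The special case $X(x)=c(x-\bar x)$ is quasar-convexity, which can fail at an analytic minimizer (Section 4).

### 2.1 Global Convergence

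**Assumption 2.2.** The function $f$ is $C^4$ and subanalytic, and the level set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded.

Below, $c$ and $C$ denote positive constants that do not depend on $m$ or $T$.

Because $\sigma\ge\sigma_{\min}$, all ARC trial points generated from $\mathcal L$ lie in a fixed ball. The Hessian is Lipschitz on that ball, so the standard estimates apply.

**Proposition 2.3** ([4, 19]). *For ARC iterations performed at points of $\mathcal L$, the parameter $\sigma$ stays bounded. The number of unsuccessful iterations exceeds the number of successful ones by at most a constant. A successful iteration from $x$ to $x^+=x+s$ satisfies*
$$f(x)-f(x^+)\ge c\|s\|^3,\qquad \|\nabla f(x^+)\|\le C\|s\|^2,\qquad \lambda_{\min}(\nabla^2f(x^+))\ge-C\|s\| .$$

**Lemma 2.4.** *Let $0<\vartheta\le1/3$ and $\bar f\in\mathbb R$, and put $g=f-\bar f$. Suppose that a successful iteration satisfies $g(x^+)\ge0$ and $g(x^+)^{1-\vartheta}\le C\|\nabla f(x^+)\|$. Then*
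$$\|s\|\le C'\big(g(x)^\vartheta-g(x^+)^\vartheta\big).$$

*Proof.* If $g(x^+)>g(x)/2$, then
$$g(x)-g(x^+)\ge c\|s\|\,\|\nabla f(x^+)\|\ge c'\|s\|\,g(x)^{1-\vartheta},$$
and concavity of $t^\vartheta$ gives the claim. Otherwise,
$$\|s\|\le Cg(x)^{1/3}\le C'g(x)^\vartheta\le C''\big(g(x)^\vartheta-g(x^+)^\vartheta\big).\qquad∎$$

Consider a momentum phase that returns a point. Let $y_j,s_j,v_j$ be the values after its $j$-th pass, with $y_0=a$ and $v_0=0$. Let $t_j$ be the sum of the accepted lengths $h$ in that pass. The tests in Algorithm 2 and the identity $\lambda\xi=\mu r$ give
$$\|y_j-y_{j-1}\|\le t_j+\|s_j\|,\qquad \|\nabla F(y_j)+\lambda s_j\|\le\mu r,\tag{2.3}$$
$$D_j:=F(y_{j-1})-F(y_j)\ge\tfrac\lambda2\|s_j\|^2+\tfrac{\lambda\kappa}8t_j\|v_{j-1}\|,\tag{2.4}$$
$$\langle s_j,v_{j-1}\rangle\le\tfrac\kappa4\|v_{j-1}\|^2+2\xi\|v_{j-1}\| .\tag{2.5}$$
In particular, $f(y_n)\le F(y_n)\le f(a)$. Thus $f(x_T)$ is nonincreasing.

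**Theorem 2.5.** *Under Assumption 2.2, the iterates $x_T$ converge to a second-order critical point $\bar x$, and*
$$\min_{k\le T}\ \max\Big\{\sqrt{\|\nabla f(x_k)\|},\,-\lambda_{\min}(\nabla^2f(x_k))\Big\}=O(T^{-1/3}).$$

*Proof.* At least $T/2$ of the first $T$ steps are ARC iterations, and at least $T/4-C$ of these are successful. The sum of $\|s\|^3$ over successful iterations is bounded. Proposition 2.3 therefore gives the rate. It also shows that line 4 of Algorithm 1 terminates.

Let $\bar f=\lim f(x_T)$. By the Łojasiewicz inequality for subanalytic functions [3] and compactness, there is $\vartheta\in(0,1/3]$ such that $(f-\bar f)^{1-\vartheta}\le C\|\nabla f\|$ at all points of $\mathcal L$ where $f-\bar f$ is small and nonnegative. By Lemma 2.4, the ARC moves have finite total length. The accepted momentum moves have total length at most $\sum_m mr_m<\infty$. Hence $x_T$ converges. The successful steps tend to zero, so the limit is second-order critical. ∎

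### 2.2 Local Convergence

Now let $\bar x$ be a local minimizer, and normalize $\bar x=0$ and $f(\bar x)=0$. Choose a closed ball $U=\{x:\|x\|\le2\varrho\}$ on which $f\ge0$ and Theorem 2.1 holds.

We first show that a completed phase contracts at the accelerated rate $\kappa=\sqrt{\mu/\lambda}$, although $F$ need not be convex.

**Lemma 2.6.** *If a momentum phase returns a point and all $y_j$ lie in $U$, then*
$$F(y_n)\le Ce^{-cm^2}f(a)+C\mu(\|a\|+r)^2,$$
*where $c$ and $C$ depend only on $L$.*

*Proof.* Put
$$F_j=F(y_j),\quad X_j=X(y_j),\quad K_j=\lambda\|v_j\|^2,\quad P_j=-\kappa\lambda\langle X_j,v_j\rangle,\quad \varepsilon=\mu(\|a\|+r)^2 .$$

*The kinetic term.* By (2.5), $\langle s_j,v_{j-1}\rangle\le\frac\kappa2\|v_{j-1}\|^2+4\xi^2/\kappa$. Expanding $\|(1-\kappa)v_{j-1}+s_j\|^2$ and using (2.4), we obtain
$$K_j\le(1-\kappa)K_{j-1}+2D_j+8\kappa\varepsilon.\tag{2.6}$$

*The size of $P_j$.* Since $f\ge0$, we have $\mu\|y_j\|^2\le4F_j+2\varepsilon$. Also $\kappa\lambda=\sqrt{\mu\lambda}$ and $\|X_j\|\le L\|y_j\|$. Therefore
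$$|P_j|\le L\sqrt{\mu\|y_j\|^2K_j}\le\tfrac14F_j+4L^2K_j+\tfrac18\varepsilon.\tag{2.7}$$

*The growth of $P_j$.* By (2.2) and (2.3),
$$\begin{aligned}-\lambda\langle X_j,s_j\rangle&\ge f(y_j)+\mu\|y_j\|^2-\mu L\|y_j\|(\|a\|+r)\\&\ge f(y_j)+\tfrac\mu2\|y_j\|^2-\tfrac12L^2\varepsilon\ \ge\ \tfrac12F_j-L^2\varepsilon.\end{aligned}$$
The Lipschitz property of $X$, together with (2.3) and (2.4), gives
$$\kappa\lambda|\langle X_j-X_{j-1},v_{j-1}\rangle|\le\kappa\lambda L(t_j+\|s_j\|)\|v_{j-1}\|\le9LD_j+\tfrac12\kappa LK_{j-1}.$$
Insert both bounds into the identity
$$P_j=(1-\kappa)P_{j-1}-\kappa\lambda\langle X_j,s_j\rangle-(1-\kappa)\kappa\lambda\langle X_j-X_{j-1},v_{j-1}\rangle .$$
Then use (2.7) for $P_{j-1}$, and $F_j=F_{j-1}-D_j$. Since $L\ge1$ and $\kappa\le1$, this yields
$$P_j-P_{j-1}\ge\tfrac\kappa4F_{j-1}-\tfrac92\kappa L^2K_{j-1}-10L^2D_j-2\kappa L^2\varepsilon.\tag{2.8}$$

*The Lyapunov function.* Let $W_j=20L^2F_j+5L^2K_j-P_j$. When we combine (2.6) and (2.8), the terms in $D_j$ cancel:
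$$W_j-W_{j-1}\le-\kappa\big(\tfrac14F_{j-1}+\tfrac12L^2K_{j-1}\big)+42\kappa L^2\varepsilon .$$
By (2.7),
$$F_j-\varepsilon\le W_j\le81L^2\big(\tfrac14F_j+\tfrac12L^2K_j\big)+\varepsilon .$$
Consequently,
$$W_j\le\Big(1-\frac{\kappa}{81L^2}\Big)W_{j-1}+43\kappa L^2\varepsilon .$$
The lemma follows from $W_0=20L^2f(a)$ and $\kappa n\ge m^2$. ∎

The next lemma is proved in the supplement.

**Lemma 2.7.** *There is $m_0$ such that the momentum phase returns a point whenever $m\ge m_0$, $\|a\|\le\varrho/2$ and $f(a)\le\Delta_m$.*

**Theorem 2.8.** *Let Assumption 2.2 hold. Suppose that the limit $\bar x$ of Algorithm 1 is a local minimizer, and that the input $\theta\in(0,1/4)$ is a KŁ exponent at $\bar x$. Then all but finitely many stages are accepted, and*
$$f(x_T)-f(\bar x)=O\bigg(\Big(\frac{\log^9T}{T}\Big)^{\frac4{1-4\theta}}\bigg),\qquad \|x_T-\bar x\|=O\bigg(\log T\,\Big(\frac{\log^9T}{T}\Big)^{\frac{4\theta}{1-4\theta}}\bigg).$$

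*Proof.* By Lemma 2.4, every sufficiently late iterate $x$ satisfies
$$\|x\|\le Cf(x)^\theta+\text{(total length of the momentum moves accepted after }x).\tag{2.9}$$
Since $r_{m+1}/r_m=(m+1)^{-\theta}\to0$, we have
$$\sum_{j>m}jr_j=o(mr_m).\tag{2.10}$$
Moreover, $a\to0$ and $m^2r_m\to0$. Hence Lemma 2.6 applies to every late phase that returns a point. Its term $e^{-cm^2}$ is eventually smaller than any fixed power of $\Delta_m$.

*Step 1: every late stage $m$ ends with $f\le\Delta_{m+1}$.* For a rejected stage, (1.2) gives $f^{1-\theta}\le C\Delta_{m+1}$ at the final point. This suffices for large $m$.

Suppose that the stage accepts $y$. By (2.9) and (2.10),
$$\|a\|\le mr+\|y\|\le2mr+Cf(y)^\theta .$$
Lemma 2.6 then gives
$$f(y)\le Ce^{-cm^2}+C\Delta_m/m^2+C\mu f(y)^{2\theta}.$$
The first two terms on the right are $o(\Delta_{m+1})$. If $f(y)>\Delta_{m+1}$, then
$$\mu f(y)^{2\theta}=m^{-4}\big(\Delta_m/f(y)\big)^{1-2\theta}f(y)\le\frac{m+1}{m^4}f(y).$$
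The whole right side would be $o(f(y))$, which is impossible.

*Step 2: every late stage is accepted.* By Step 1, $f(a)\le\Delta_m$. By Lemma 2.7, the phase returns a point $y$.

Suppose that the stage is rejected. Then it contributes no momentum move to (2.9), so
$$\|a\|\le Cr+o(mr)=o(mr).$$
Lemma 2.6 now gives
$$\tfrac\mu2\|y-a\|^2\le F(y)=o(\mu m^2r^2).$$
Thus $\|y-a\|\le mr$ for large $m$, and the stage passes the acceptance test. This is a contradiction.

*Step 3: counting.* We have $N_m\le2m^{15/2}\Delta_m^{\theta-1/4}$. The finitely many rejected stages cost a constant number of steps. If step $T$ belongs to a late stage $m$, it follows that
$$\Delta_{m-1}^{\theta-1/4}\le T\le Cm^9\Delta_m^{\theta-1/4}.$$
The left inequality gives $m=O(\log T)$. The right one gives $\Delta_m\le(Cm^9/T)^{4/(1-4\theta)}$. Finally, $f(x_T)\le\Delta_m$ by Step 1, and $\|x_T\|\le Cm\Delta_m^\theta$ by (2.9) and (2.10). ∎

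## 3 ARCsm with Less Information

We first remove the Hessians. Replace the cubic model by $\mathcal M(s)=\nabla f(x)^\top s+\frac\sigma2\|s\|^2$, so that ARC becomes adaptive gradient descent. Set $\lambda=m$, and use $B=(\lambda+\mu)I$ in the corrector. The other parameters keep their definitions.

**Theorem 3.1.** *Let $f$ be $C^2$ and subanalytic, with $\mathcal L$ bounded, and let $\theta\in(0,1/2)$. The gradient-only method converges to a critical point $\bar x$. If $\bar x$ is a local minimizer with KŁ exponent $\theta$, then*
$$f(x_T)-f(\bar x)=\tilde O\big(T^{-2/(1-2\theta)}\big),\qquad \|x_T-\bar x\|=\tilde O\big(T^{-2\theta/(1-2\theta)}\big).$$

*Proof.* The parameter $\sigma$ again stays bounded. Successful iterations now satisfy $f(x)-f(x^+)\ge c\|s\|^2$ and $\|\nabla f(x^+)\|\le C\|s\|$. The proof of Lemma 2.4 therefore works for $\vartheta\le1/2$. Convergence and (2.9) follow as before.

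Lemma 2.6 does not depend on the choice of $\lambda$. The proof of Lemma 2.7 uses the Hessian only through (A.1). Those bounds now hold for large $m$ because $\nabla^2f$ is bounded on $U$ and $\lambda=m$.

Steps 1 and 2 of Theorem 2.8 are unchanged. In Step 3 we now have $\kappa=m^{-5/2}\Delta^{1/2-\theta}$, so $1/4$ is replaced by $1/2$. ∎

For smooth convex functions with growth of order $1/\theta$, the rate $T^{-2/(1-2\theta)}$ is the optimal dimension-free first-order rate [18, 21].

Next we remove the knowledge of $\theta$. Let $\theta_2,\theta_3,\dots$ list the rationals in $(0,1/4)$, each infinitely often. Run plain ARC. For each $i\ge2$, also run a copy of Algorithm 1 from the $i$-th ARC iterate, with input $\theta_i$ and first stage $m=i$. Interleave these runs so that ARC receives half of the steps and copy $i$ eventually receives the share $2^{-i}$.

**Corollary 3.2.** *Let Assumption 2.2 hold, and suppose that plain ARC converges to a local minimizer $\bar x$. For every rational KŁ exponent $\theta<1/4$ at $\bar x$, the best value found in $T$ steps is at most*
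$$f(\bar x)+\tilde O\big(T^{-4/(1-4\theta)}\big).$$

*Proof.* Choose an open ball $U_1$ around $\bar x$ on which $f\ge f(\bar x)$ and (1.2) holds. Every critical point in $U_1$ is then a local minimizer with value $f(\bar x)$ and KŁ exponent $\theta$.

The inequality $\mathcal M(s)\le0$ shows that the cubic step tends to zero as $x\to\bar x$, uniformly in $\sigma\ge\sigma_{\min}$. So there is a smaller closed ball $U_2$ from which every cubic step lands in $U_1$.

Consider a copy with $\theta_i=\theta$, started at $x$. By Lemma 2.4, its path length up to and including a first exit from $U_2$ is at most
$$C(f(x)-f(\bar x))^\theta+\sum_{m\ge i}mr_m .$$
As $i\to\infty$, this bound tends to zero and $x\to\bar x$. Hence some such copy never leaves $U_2$. Theorem 2.8, whose proof does not depend on the first stage index, applies to that copy. The copy receives a fixed positive share of the steps. ∎

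## 4 An Example and Lower Bounds

Let $q\ge6$ be even, and consider the curved ravine
$$f(\alpha,\beta)=(\beta-\alpha^2)^2+\alpha^q .$$
In the coordinates $(\alpha,\beta-\alpha^2)$ the function is separable, so $\theta=1/q$ is a KŁ exponent at the origin. It is not quasar-convex near the origin, because $\langle x,\nabla f(x)\rangle=-\alpha^4/2+q\alpha^q$ is negative on $\beta=\alpha^2/2$ for small $\alpha\ne0$. The field $X=(\alpha,2\beta)$ does satisfy (2.2).

**Proposition 4.1.** *Let $z_0=(\Delta^\theta,\Delta^{2\theta})$, so that $f(z_0)=\Delta$. Let $z_0,\dots,z_k$ be points with $f(z_k)\le\Delta/2$.*

1. *If $f(z_j)-f(z_{j+1})\ge c\|z_{j+1}-z_j\|^{p+1}$ for all $j$, then $k\ge c'\Delta^{-(1-(p+1)\theta)/p}$.*
2. *If $f\le\Lambda\Delta$ on every segment $[z_j,z_{j+1}]$, then $k\ge c'\Lambda^{-1/4}\Delta^{-(1-4\theta)/4}$.*

*Proof.* The first coordinate must change by at least $(1-2^{-\theta})\Delta^\theta$.

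In case 1, Hölder's inequality bounds the path length by $k^{p/(p+1)}(\Delta/c)^{1/(p+1)}$.

In case 2, suppose that the first coordinate changes by $h$ along a segment. The value of $\beta-\alpha^2$ at the midpoint exceeds its average over the endpoints by $h^2/4$. Since $|\beta-\alpha^2|\le\sqrt{\Lambda\Delta}$ on the segment, we get $|h|\le\sqrt8\,(\Lambda\Delta)^{1/4}$. ∎

CR, CRm, and ARC and ARCm with a positive lower bound on $\sigma$ all satisfy condition 1 with $p=2$. They need $\Omega(\Delta^{-(1-3\theta)/2})$ iterations to halve this gap. Third-order regularization satisfies it with $p=3$ and needs $\Omega(\Delta^{-(1-4\theta)/3})$ iterations.

Now take $\Delta=\Delta_m$ with $m$ large. By Lemmas 2.6 and 2.7, one momentum phase from $z_0$ reduces the gap to $O(\Delta/m^4)$ in $\tilde O(\Delta^{-(1-4\theta)/4})$ steps. By Lemma A.1, the segment from each corrector's starting point to its output lies in $\{f\le3\Delta\}$. Part 2 therefore shows that the step count of the phase is optimal, up to logarithms, among all such polygonal paths.

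## 5 Conclusion and Future Works

Momentum improves the convergence exponent of cubic regularization at degenerate analytic minimizers. The reason is geometric: a Lipschitz vector field can take the place of $x-\bar x$ in the acceleration argument, and every analytic function has such a field.

Three questions remain.

- Our bound on $L$ is not explicit, and the schedule was chosen for the proof. We make no claim about practical performance. Explicit fields for structured models could lead to usable constants.
- Theorem 2.8 does not cover limits that are degenerate saddle points.
- By Proposition 4.1, a faster phase would have to follow curved paths or pass through much higher function values. It would be interesting to know how much either can gain.

# Supplementary Materials

## A Some Technical Proofs

We keep the normalization of Section 2.2. For a positive definite matrix $B$, write $\|p\|_B^2=p^\top Bp$ and $\|g\|_*^2=g^\top B^{-1}g$.

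### A.1 The Corrector

**Lemma A.1.** *For all sufficiently large $m$, the following holds whenever $\|z\|\le\varrho$ and $f(z)\le\Delta$. Let $B=\nabla^2f(z)+(\lambda+\mu)I$ and $\mathcal E(z)=\{y:\|y-z\|_B\le4\sqrt\Delta\}$. Then, for every $w$,*
$$B\succeq\tfrac\lambda2I,\qquad \mathcal E(z)\subset U,\qquad \tfrac34B\preceq\nabla^2\Phi_w\preceq\tfrac54B\ \text{ on }\mathcal E(z).\tag{A.1}$$
*If also $\Phi_w(z)\le3\Delta$, then $\operatorname{Corr}(w,z)$ returns a point of $\mathcal E(z)$ after $O(m\log m)$ updates.*

*Proof.* Let $M$ bound $\|D^4f\|$ on $U$. Put $C_0=1+M/24$ and $\delta=\Delta^{1/4}$, and take $m$ large enough that $\delta\le\varrho$. For a unit vector $p$, define
$$b_i=D^if(z)[p,\dots,p],\qquad Q(t)=b_1t+\tfrac12b_2t^2+\tfrac16b_3t^3 .$$
Since $f\ge0$ on $U$ and $f(z)\le\delta^4$, Taylor's theorem gives $Q(t)\ge-C_0\delta^4$ for $|t|\le\delta$. Now
$$Q(\delta)+Q(-\delta)=b_2\delta^2,\qquad Q(\pm\delta)+2Q(\mp\delta/2)=\tfrac34b_2\delta^2\pm\tfrac18b_3\delta^3 .$$
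Hence
$$b_2\ge-2C_0\delta^2,\qquad |b_3|\le\frac6\delta\,(b_2+4C_0\delta^2).$$

Recall that $\lambda=m\delta^2$. For $m\ge4C_0$ we obtain $B\succeq\frac\lambda2I$ and, for every vector $p$,
$$|D^3f(z)[p,p,p]|\le\frac6\delta\|p\|\,\|p\|_B^2\le\frac{6\sqrt2}{\sqrt{m\Delta}}\|p\|_B^3 .$$
The norm of a symmetric trilinear form on a Euclidean space equals its norm on the diagonal [1, 20]. So the same constant bounds $D^3f(z)$ on three different arguments.

For $y\in\mathcal E(z)$ we have $\|y-z\|^2\le32\Delta/\lambda$. Thus $y\in U$ for large $m$, and
$$|p^\top(\nabla^2f(y)-\nabla^2f(z))p|\le\Big(\frac{24\sqrt2}{\sqrt m}+\frac{32M}{m^2}\Big)\|p\|_B^2 .$$
The factor in parentheses is at most $1/4$ for large $m$. This proves (A.1).

Now assume that $\Phi_w(z)\le3\Delta$, and let $g=\nabla\Phi_w(z)$. Move from $z$ by the $B$-distance $2\sqrt\Delta$ in the direction $-B^{-1}g$. Since $\Phi_w\ge0$ on $U$, (A.1) gives
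$$0\le3\Delta-2\sqrt\Delta\,\|g\|_*+\tfrac52\Delta .$$
Therefore $\|g\|_*\le3\sqrt\Delta$.

An update (2.1) has $B$-length $\|\nabla\Phi_w(y)\|_*$. By (A.1), an update inside $\mathcal E(z)$ does not increase $\Phi_w$, and it divides $\|\nabla\Phi_w\|_*$ by at least four. By induction, the total $B$-length of the updates is at most $4\sqrt\Delta$, so they all stay in $\mathcal E(z)$.

After $i$ updates, the Euclidean norm of the gradient is at most $3\cdot4^{-i}\sqrt{\|B\|\Delta}$. We have $\|B\|=O(m)$, and the tolerance is $\lambda\xi/4=\Delta^{1-\theta}/(4m^4)$. It is reached after $O(m\log m)$ updates. ∎

### A.2 Proof of Lemma 2.7

Let $E=\Phi_w(y)$ denote the value of the current pair. We regard $(a,a)$ as the initial pair, so initially $E=f(a)\le\Delta$. The value $E$ never increases during the phase.

*All corrector calls succeed.* We show by induction that the current $y$ lies in $U$. If it does, then $f(y)\le\Delta$ and $\frac\mu2\|y-a\|^2\le\Delta$. Hence
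$$\|y-a\|\le\sqrt2\,m^2r .$$
The distance test is therefore passed, and $\|y\|\le\varrho$ for large $m$.

A call in line 1 starts with value $F(y)\le\Delta$. A call in line 3 starts from a point $z$ that belongs to a present or former current pair $(w_z,z)$, and it uses a center with $\|w'-w_z\|\le V$. Thus
$$\Phi_{w'}(z)\le2\Phi_{w_z}(z)+\lambda V^2\le3\Delta .$$
Lemma A.1 applies to every call. Its output lies in $U$, which completes the induction.

*Long trials.* An accepted trial with $h=V$ decreases $E$ by at least
$$\lambda\xi V=\kappa\Delta/m^2 .$$
Since $0\le E\le\Delta$, the phase has at most $m^2/\kappa\le n$ such trials.

*Bisection trials.* Once the flag is set, $z$ stays fixed for the rest of the line search. At each later test of the while condition, there is a previously rejected pair $(w^+,y^+)$ with
$$w^+=w+hu,\qquad \Phi_{w^+}(y^+)>\Phi_w(y)-\lambda\tau h.\tag{A.2}$$
Indeed, a rejected trial supplies such a pair. An accepted trial preserves the old pair, with $h$ halved.

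Both $y$ and $y^+$ lie in $\mathcal E(z)$, where $\Phi_{w^+}$ is $\frac38\lambda$-strongly convex. Since $\|\nabla\Phi_{w^+}(y^+)\|\le\lambda\xi/4$, we have
$$\begin{aligned}\Phi_{w^+}(y^+)&\le\Phi_{w^+}(y)+\tfrac1{12}\lambda\xi^2\\&=\Phi_w(y)-\lambda h\langle y-w,u\rangle+\tfrac12\lambda h^2+\tfrac1{12}\lambda\xi^2 .\end{aligned}$$
If the while condition holds, this inequality and (A.2) imply
$$\tau h<\tfrac12h^2+\tfrac1{12}\xi^2 .$$
Because $\tau\ge\xi$, this is false for $h\in(\xi/2,\xi]$. The length $h$ starts at $V\ge\xi$ and is halved at every bisection trial. So each line search has at most $1+\log_2(V/\xi)=O(m\log m)$ bisection trials.

*The budget.* The phase makes $O(nm\log m)$ corrector calls. It therefore uses $O(nm^2\log^2m)$ updates, which is less than $N=m^3n$ for large $m$. None of the three stopping rules is triggered, and the phase returns a point. ∎
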